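\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\med}{med}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Near-Optimal Active Testing of $M$ Simple Hypotheses Needs Only $O(M\log M)$ Expected Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential testing of $M$ simple hypotheses is studied. Each observation comes from one of countably many experiments with known distributions, and observations are conditionally independent. An observation costs $c$ and a change of experiment costs $s$. Earlier work makes the switching cost negligible for a fixed model as the error probability vanishes. We give bounds that hold for all $c$ and $s$, need no regularity of the distributions, and do not depend on the number of experiments. For any nonnegative loss on a finite decision set and $0<\eps\le1$, the minimal Bayesian risk satisfies $R^*(c,s)\le(1+\eps)R^*(c,0)+C\eps^{-3}sM\log M$, where $C$ is an absolute constant. For the zero-one loss it also satisfies $R^*(c,s)\le C(R^*(c,0)+sM)$. The search for one anomaly among $M$ processes shows that the dependence on $M$ is optimal in the second bound, and optimal up to the logarithm in the first. The upper bounds are existence results and do not give an efficient algorithm.
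\end{abstract}

\begin{IEEEkeywords}
Active hypothesis testing, anomaly detection, switching cost, non-asymptotic bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that one of $M$ hypotheses is true, and that a decision maker learns about it by running one experiment at a time. Observations, changes of experiment and wrong decisions are all costly. When changes are free, a good policy may make one after nearly every observation. We ask how many of these switchings are really needed.

Without switching cost, this is Chernoff's sequential design of experiments \cite{Chernoff}, now called Active Hypothesis Testing (AHT). Kiefer and Sacks \cite{KS} attained the asymptotically optimal risk with a preliminary sample followed by a fixed design. Cohen and Zhao \cite{CZ} gave a deterministic, asymptotically optimal policy for finding one anomalous process among $M$. Non-asymptotic bounds were obtained by Naghshvar and Javidi \cite{NJ}, and approximation algorithms by Gan, Jia and Li \cite{GJL}.

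Vaidhiyan and Sundaresan \cite{VS} added a switching cost and slowed Chernoff's test down at random; see also \cite{PBGS}. Their bound on the number of switchings is proportional to the sample size. For anomaly detection, Qin, Chen, Feng, Zhao, Yang and Hu \cite{Qin} proposed the Deterministic Bounded Switching (DBS) policy. Their two theorems state that, as $c\to0$, it is asymptotically optimal when $s=o(-c\log c)$ and order optimal when $s=\Omega(-c\log c)$. Lambez and Cohen \cite{LC} obtained asymptotic optimality with bounded expected switching for several anomalies and several simultaneous probes, when $s=O(c)$.

These results on switching keep the model fixed and let the error probability vanish. In that limit the true hypothesis can be guessed after a negligible part of the test. They give no guarantee that is uniform over weak signals, many hypotheses or moderate error probabilities, where the best experiment may keep changing throughout the test. Moreover, the bounded switching results of \cite{Qin,LC} use the special structure of anomaly detection.

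In this paper we show that bounded switching is a property of all AHT problems with finitely many simple hypotheses, countably many experiments and conditionally independent observations. Theorem~\ref{th1} shows that $O(\eps^{-3}M\log M)$ expected switchings suffice to come within a factor $1+\eps$ of the risk with free switching. Theorem~\ref{th2} shows that, for the zero-one loss, $O(M)$ suffice for an absolute constant factor. Neither bound depends on the distributions, the number of experiments or the error level. Theorem~\ref{th3} shows that anomaly detection needs order $M$. Up to the logarithm, the problem of \cite{Qin} is therefore the most demanding in switchings of all such problems. To our knowledge, no bound depending only on $M$ and $\eps$ was known.

Sec.~\ref{model} gives the model. Sec.~\ref{proc} describes the procedure on which the analysis is built. Sec.~\ref{perf} states the results and compares them with earlier methods, and Sec.~\ref{concl} lists what remains open. The proofs are in the Appendix.

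\section{System Model and Problem Formulation}
\label{model}

\subsection{System Model}
There are $M\ge2$ hypotheses $H_1,\dots,H_M$ with prior probabilities $\pi_m>0$. The index of the true one is $\theta$. The set $\cA$ of experiments, or actions, is finite or countable. Given the past, action $a$ produces an observation with known law $f_m^a$ under $H_m$. These laws are arbitrary. They may be mutually singular or have infinite divergences. We write $P_m,E_m$ for probability and expectation under $H_m$, and $P,E$ for their prior averages.

A policy $\Gamma$ consists of a selection rule, an almost surely finite number of observations $\tau_c$, and a decision $\delta$ in a finite set $\mathcal D$. It may be randomized. The number $\tau_s$ of switchings counts the observations whose action differs from that of the previous observation.

In the \emph{single-anomaly model} of \cite{Qin}, $\cA=\{1,\dots,M\}$, $f_m^m=g$, and $f_m^a=f$ for $a\neq m$. Heterogeneous processes, several anomalies, multiple plays and pooled measurements of subsets are also special cases, with $M$ the number of possible anomaly patterns.

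\subsection{Objective}
Let $\ell(m,d)\in[0,\infty)$ be the loss of decision $d$ under $H_m$. The \emph{zero-one loss} has $\mathcal D=\{1,\dots,M\}$ and $\ell(m,d)=\mathbf 1\{d\ne m\}$. For $c,s\ge0$ put
\begin{equation}
R_m(\Gamma)\triangleq E_m[\ell(m,\delta)+c\tau_c+s\tau_s],\qquad
R^*(c,s)\triangleq\inf_\Gamma\sum_m\pi_mR_m(\Gamma).
\end{equation}
In \cite{Qin} a switching also takes one unit of time, which amounts to replacing $s$ by $s+c$. The prior enters our bounds only through its R\'enyi entropy of order $1/2$:
\begin{equation}
\Lambda\triangleq1+2\log\sum_m\sqrt{\pi_m}\le1+\log M.
\end{equation}
Throughout, $C$ is an absolute constant that may change from line to line.

\subsection{Statistics}
A model is \emph{finite} if $\cA$ and the observation alphabets are finite and all probabilities $f_m^a(y)$ are positive. Lemma~\ref{reduce} reduces the upper bounds to this case. For positive probability vectors $u,v$ and $0\le\lambda\le1$, define
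\begin{equation}
I_\lambda(u,v)\triangleq1-\sum_yu(y)^{1-\lambda}v(y)^\lambda,\qquad
h(u,v)\triangleq I_{1/2}(u,v)=\frac12\sum_y\big(\sqrt{u(y)}-\sqrt{v(y)}\big)^2.
\end{equation}
Both lie in $[0,1]$. Let $a_t,y_t$ be the $t$-th action and observation, $\cF_t$ the history, and $p(t)$ the posterior. The predictive law of $y_t$ and its distance from hypothesis $k$ are
\begin{equation}
u_t\triangleq\sum_kp_k(t-1)f_k^{a_t},\qquad h_k(t)\triangleq h(u_t,f_k^{a_t}).
\end{equation}
Bayes' rule reads $p_k(t)=p_k(t-1)f_k^{a_t}(y_t)/u_t(y_t)$. For a deterministic selection rule it gives
\begin{equation}
\label{root}
E\big[\sqrt{p_k(t)}\,\big|\,\cF_{t-1}\big]=(1-h_k(t))\sqrt{p_k(t-1)}.
\end{equation}

\section{The Reference Procedure}
\label{proc}

\subsection{The Procedure}
Fix a finite model, a number $0<\eps\le1/4$, and a deterministic policy $\Gamma$ with bounded $\tau_c$ and $N\triangleq E\tau_c>0$. Put $n\triangleq\eps N/\Lambda$.

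The reference procedure interleaves the \emph{main} observations requested by $\Gamma$ with \emph{auxiliary} observations that $\Gamma$ never sees. It terminates when $\Gamma$ stops. The time $t$ and the posterior $p(t)$ include both kinds of observation. The procedure is a tool of the proof. It may switch as often as $\Gamma$ does, but we bound the optimal risk along it without paying for each of those switchings.

The auxiliary evidence against $H_j$ and the \emph{margin} of $j$ are
\begin{equation}
\cE_j(t)\triangleq\prod_{r\le t,\ r\text{ auxiliary}}\frac{u_r(y_r)}{f_j^{a_r}(y_r)},\qquad
b_j(t)\triangleq2+\max_{0\le r\le t}\log\cE_j(r)\ge2.
\end{equation}
Auxiliary actions are chosen by the following lemma, a nonlinear analogue of the equivalence theorem of Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}
\label{design}
Let $\cA$ and $J$ be finite and nonempty, and let $\gamma>0$. For $a\in\cA$ and $j\in J$, let $g_{aj}:[0,\frac12]\to[0,\infty)$ be continuous with $g_{aj}(0)=0$. There are $\lambda_j\in(0,\frac12]$ and a probability vector $\mu$ supported on at most $|J|+1$ actions such that
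\begin{equation}
\label{kw}
\sum_{j\in J}g_{aj}(\lambda_j)\le|J|\gamma\ \text{ for all }a\in\cA,\qquad
\sum_a\mu_ag_{aj}(\lambda_j)=\gamma\ \text{ whenever }\lambda_j<\tfrac12.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $G_a=\sum_jg_{aj}(\lambda_j)$ and $m_j=\sum_a\mu_ag_{aj}(\lambda_j)$. Map $(\mu,\lambda)$ to the Euclidean projection of $((\mu_a+G_a)_a,(\lambda_j+\gamma-m_j)_j)$ onto the product of the simplex and $[0,\frac12]^J$. By Brouwer's theorem there is a fixed point. At that point $\lambda_j=0$ is impossible, because it gives $m_j=0<\gamma$. Hence $m_j\le\gamma$, with equality if $\lambda_j<\frac12$. Also, $\mu$ maximizes $\sum_a\mu_aG_a$ over the simplex, so $\max_aG_a=\sum_jm_j\le|J|\gamma$. Carath\'eodory's theorem reduces the support of $\mu$ without changing $(m_j)$.
\end{IEEEproof}

The procedure works in \emph{stages}. A stage that starts at time $t_0$ fixes the weights $w_k\triangleq\sqrt{p_k(t_0)}/\sum_j\sqrt{p_j(t_0)}$ and uses the weighted median $\med_kx_k\triangleq\min\{v:\sum_{k:x_k\le v}w_k>\frac12\}$. Define
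\begin{equation}
\hat I_\lambda(a,j)\triangleq\med_kI_\lambda(f_k^a,f_j^a),\qquad \hat h(t)\triangleq\med_kh_k(t).
\end{equation}
The median is $1$-Lipschitz in the maximum norm, so $\hat I_\lambda$ is continuous in $\lambda$, and $\hat I_0=0$. Starting from $J_0=\{1,\dots,M\}$, the stage performs \emph{rounds} $i=0,1,\dots$ as long as $J_i$ is nonempty:
\begin{enumerate}
\item Put $n_i=n2^i|J_i|/M$. Apply Lemma~\ref{design} with $J=J_i$, $\gamma=100/n_i$ and $g_{aj}(\lambda)=\hat I_\lambda(a,j)$.
\item For each $a$ with $\mu_a>0$, take a \emph{run} of $\lceil n_i\mu_a\rceil$ consecutive auxiliary observations of action $a$.
\item Put $J_{i+1}=\{j\in J_i:b_j<1/\lambda_j\}$, using the current margins. Every other $j\in J_i$ keeps its $\lambda_j$ for the rest of the stage.
\end{enumerate}
Once $J_i$ is empty, the stage takes main observations, resuming $\Gamma$ where it was interrupted.

The stage \emph{expires} immediately after the first observation $t$ with $\sum_{t_0<r\le t}\hat h(r)\ge12$. This ends any run in progress. A new stage then starts, unless $\Gamma$ has stopped. The sum of $\hat h$ over a stage is at most $13$.

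\subsection{Explanation}
This paragraph is informal. The optimal risk with switching cost is a function of the posterior and of the current action, and its dependence on the action is at most $s$. We average this function over independent perturbations of the $M$ log-posterior coordinates. After averaging, one observation changes the action-dependent part very little. A main observation can then be charged a small fraction of $s$, whether or not $\Gamma$ switches. If coordinate $j$ is perturbed on the scale $\eps/\lambda_j$, the fraction is of order $\eps^{-2}\sum_jI_{\lambda_j}(u_t,f_j^{a_t})$.

With perturbations of fixed size, these charges add up to a quantity that grows with the information collected. Larger perturbations give more weight to false hypotheses and so inflate the risk. The auxiliary evidence pays for them: the scale $\eps b_j$ inflates the risk only by a factor $1+O(\eps)$. Lemma~\ref{design} obtains margins large enough for \emph{every} action while sampling only $O(M)$ actions. It needs the true laws, for which the medians stand in. As in weighted majority methods \cite{LW}, the medians can be badly wrong only when a constant share of the weight is discredited. This leaves $O(\Lambda)$ stages on average.

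\section{Performance Analysis and Comparison}
\label{perf}

\subsection{Performance Analysis}

\begin{theorem}[Near optimality]
\label{th1}
For every model and loss of Sec.~\ref{model}, all $c,s\ge0$ and all $0<\eps\le1$,
\begin{equation}
R^*(c,s)\le(1+\eps)R^*(c,0)+C\eps^{-3}M\Lambda\,s.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A. Lemma~\ref{smooth} gives the charge for a main observation. Lemmas~\ref{stages} and~\ref{rounds} bound the numbers of stages and rounds, and Lemma~\ref{inflate} bounds the inflation of the risk.
\end{IEEEproof}

In particular, $R^*(c,s)\sim R^*(c,0)$ along any sequence of such problems for which $sM\log M=o(R^*(c,0))$. The distributions, the action set, the prior and $M$ may all vary along the sequence. Because the loss is arbitrary, the theorem also has a form without costs.

\begin{corollary}
\label{cor}
Let $\Gamma$ be a policy with $E\tau_c<\infty$, and let $0<\eps\le1$ and $\eta>0$. There is a randomized policy $\Gamma'$ such that, for all $m$ and all $d\in\mathcal D$,
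\[
P_m(\delta'=d)\le(1+\eps)P_m(\delta=d)+\eta,\qquad
E\tau_c'\le(1+\eps)E\tau_c+\eta,\qquad
E\tau_s'\le C\eps^{-3}M\Lambda.
\]
\end{corollary}

The last bound does not depend on $\eta$. Thus every positive error probability, however small, can be kept within a factor $1+2\eps$ of its old value. For the zero-one loss, a constant factor removes the logarithm.

\begin{theorem}[Order optimality]
\label{th2}
For every model of Sec.~\ref{model} with the zero-one loss, and all $c,s\ge0$,
\begin{equation}
R^*(c,s)\le C\big(R^*(c,0)+Ms\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix B. Proposing a candidate with constant reliability takes $O(M)$ switchings, and so does verifying a given candidate with full reliability. The two steps are repeated with doubling budgets.
\end{IEEEproof}

\begin{theorem}[Lower bound]
\label{th3}
There is an absolute constant $\kappa>0$ with the following property. For all $M\ge3$ and $r>0$, there are a single-anomaly model, with uniform prior and zero-one loss, and costs $c,s>0$ such that $Ms=rR^*(c,0)$ and
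\begin{equation}
R^*(c,s)\ge\big(1+\kappa(r^{2/3}+r)\big)R^*(c,0).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Letting $r\to\infty$ shows that the term $Ms$ in Theorem~\ref{th2} has the optimal order. Taking $r=(2\eps/\kappa)^{3/2}$ shows that the coefficient of $s$ in Theorem~\ref{th1} must be at least of order $M/\sqrt\eps$ under the uniform prior. So polynomial dependence on $1/\eps$ cannot be avoided.

\subsection{Comparison with Bounded Switching Policies}
For a fixed model in which $R^*(c,0)$ has order $-c\log c$, Theorem~\ref{th1} makes switching negligible whenever $s=o(-c\log c)$. This is the first scenario of \cite{Qin}, now without the anomaly structure and with an error term free of model constants. Theorem~\ref{th2} applies to the second scenario as well. On the other hand, the policies of \cite{Qin,LC} are explicit and simple to run, and ours are not.

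When $\cA$ is small, sampling in blocks, a standard device in bandit problems \cite{AHT}, is enough. If a policy uses action $a$ on average $N_a$ times, one can buy its observations in blocks of $\lceil\eps N_a\rceil$ and store them. This gives $R^*(c,s)\le(1+\eps)R^*(c,0)+(1+1/\eps)|\cA|s$, which already covers the single-anomaly model. But pooled measurements give up to $2^M$ actions, and a tunable sensor may give infinitely many. The content of Theorems~\ref{th1} and~\ref{th2} is that $|\cA|$ plays no role.

\subsection{Comparison with Switching Approximations in Stochastic Control}
Mollifying a value function to compare restricted and unrestricted controls is due to Krylov \cite{Krylov}; see also \cite{JPR}. Barles and Jakobsen \cite{BJ} applied it to switching costs and obtained an error $O(s^{1/3})$ for controlled diffusions, with a constant depending on the data of the problem. Lemma~\ref{smooth} adapts that idea to a posterior with arbitrary jumps. The perturbation scales that grow with auxiliary evidence, and the procedure that collects this evidence, are what remove the dependence on the model and on the length of the test.

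\section{Conclusion}
\label{concl}
For $M$ simple hypotheses and conditionally independent observations, the expected number of switchings needed to come within a factor $1+\eps$ of the optimal risk is bounded in terms of $M$ and $\eps$ alone. For $M\ge3$, its worst case lies between the orders $M\eps^{-1/2}$ and $\eps^{-3}M\log M$. For a sufficiently large absolute constant factor and the zero-one loss, its order is exactly $M$. We do not know whether the logarithm is needed for small $\eps$, what the right power of $\eps$ is, or whether such policies can be computed efficiently.

\appendix

\subsection{The Proof of Theorem 1}

\textit{1) Reduction and value functions}

\begin{lemma}
\label{reduce}
It suffices to prove Theorems~\ref{th1} and~\ref{th2} for finite models, with $R^*(c,0)$ replaced by the risk $R$ at $s=0$ of an arbitrary deterministic policy with bounded $\tau_c$.
\end{lemma}
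\begin{IEEEproof}
Take a nearly optimal policy for $s=0$. By conditioning on its randomization we may assume it is deterministic. Stop it at a large fixed time, or when it first requests an action outside a large finite set. This does not increase $\tau_c$, and it changes the decision with arbitrarily small probability.

The policy now consists of finitely many measurable functions with finitely many values, one for each sequence of past actions. Finite unions of rectangles form an algebra generating the product $\sigma$-field. So each function agrees, outside a set that is arbitrarily small under all $M$ product laws, with a function of finite quantizations of its arguments. Quantize the observations of each action by a common refinement. Then replace each symbol by a uniform one with a small positive probability. The horizon is bounded, so the risk changes arbitrarily little. The new model is finite, and each of its policies can be run in the original model with the same risk.
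\end{IEEEproof}

From now on the model is finite. For $z\in[0,\infty)^M$ write $|z|=\sum_kz_k$. Products and exponentials of vectors are taken coordinatewise. Let $W(z)=\inf_\Gamma\sum_kz_kR_k(\Gamma)$, over policies with bounded $\tau_c$. Define $W_a$ in the same way, with an extra charge $s$ if there is a first observation and its action is not $a$. These functions are nonnegative, nondecreasing, homogeneous of degree one and upper semicontinuous, and $R^*(c,s)\le W(\pi)$.

Let $u$ be a positive probability vector on the alphabet of $a$. Let $Y\sim u$ and $z_k'=z_kf_k^a(Y)/u(Y)$. For every decision $d$,
\begin{equation}
\label{bellman}
W(z)\le W_a(z)\le W(z)+s|z|,\qquad W_a(z)\le\sum_kz_k\ell(k,d),\qquad W_a(z)\le c|z|+EW_a(z').
\end{equation}
For the last inequality, take one observation of $a$, continue nearly optimally, and use homogeneity.

Let $U_1,\dots,U_M$ be independent with density $\varphi(x)\propto x^4(1-x)^4$ on $[0,1]$. For a function $D$ and $B\in(0,\infty)^M$, put
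\[
\bar D(z;B)\triangleq E\,D(ze^{BU}),\qquad \Omega\triangleq\sum_kz_ke^{B_k}.
\]
Multiplication by $e^{BU}$ commutes with $z\mapsto z'$. Averaging \eqref{bellman} therefore gives
\begin{equation}
\label{aux}
\bar W\le\bar W_a\le\bar W+s\Omega,\qquad \bar W_a(z;B)\le c\,\Omega+E\bar W_a(z';B).
\end{equation}
Moreover $\bar W\ge W$, and both $\bar W$ and $\bar W_a$ are nondecreasing in $B$.

\textit{2) The charge for one observation}

\begin{lemma}
\label{smooth}
Let $0<\eps\le1$ and $J=\{j:z_j>0\}$. For $j\in J$, let $\lambda_j\in(0,\frac12]$ and $B_j\ge\eps/\lambda_j$. Then, for every action $a$,
\begin{equation}
\label{main}
\bar W(z;B)\le E\bar W(z';B)+\sum_{k\in J}z_ke^{B_k}\Big[c+C\eps^{-2}s\Big(h(u,f_k^a)+\sum_{j\in J}I_{\lambda_j}(u,f_j^a)\Big)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: scalar inequalities.} Put $\psi(x)=e^x-1-x$ and $\chi_\lambda(x)=1-\lambda+\lambda e^x-e^{\lambda x}$, where $0<\lambda\le\frac12$. Then $\chi_\lambda(0)=0$ and $\chi_\lambda'(x)=\lambda(e^x-e^{\lambda x})$ has the sign of $x$. For $x\ge0$, convexity gives $\chi'_\lambda(x)\ge\frac\lambda2(e^x-1)$. For $-1/\lambda\le x\le0$,
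\[
|\chi_\lambda'(x)|\ge\lambda e^{-1}(1-e^{x/2})\ge\frac{\lambda}{2e}(1-e^x).
\]
Also $\psi(x)\ge x^2/2$ for $x\ge0$, and $\psi(x)\ge x^2/(2+|x|)$ for all $x$. Hence
\begin{equation}
\label{sc1}
\lambda^2x^2\le2\lambda\psi(x)\le4e\,\chi_\lambda(x)\qquad(x\ge-1/\lambda).
\end{equation}
Since $\chi_\lambda$ decreases on the negative half-line, it follows that
\begin{equation}
\label{sc2}
\chi_\lambda(x)\ge\frac1{4e}\quad(x\le-1/\lambda),\qquad \lambda|e^x-1|\le C\chi_\lambda(x)\quad(|x|\ge1).
\end{equation}

\emph{Step 2: derivatives.} If $s\Omega=0$, then \eqref{aux} suffices. Otherwise let $D=W_a-W$ and $\omega_k=z_ke^{B_k}/\Omega$. For $x\in\mathbb R^J$ put
\[
F(x)=\frac{\bar D(ze^x;B)}{s\Omega}=\int\frac{D(ze^v)}{s\Omega}\prod_{j\in J}\frac1{B_j}\varphi\Big(\frac{v_j-x_j}{B_j}\Big)dv.
\]
On the support of the kernel, the first factor lies between $0$ and $m(x)\triangleq\sum_k\omega_ke^{x_k}$. The variables $\sigma_j=\varphi'(U_j)/\varphi(U_j)$ are independent and centered, with finite variance. Dividing the first and second derivatives of the kernel in a direction $\xi$ by the kernel gives
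\[
-\sum_j\frac{\xi_j\sigma_j}{B_j}\qquad\text{and}\qquad
\Big(\sum_j\frac{\xi_j\sigma_j}{B_j}\Big)^2+\sum_j\frac{\xi_j^2}{B_j^2}\Big(\frac{\varphi''(U_j)}{\varphi(U_j)}-\sigma_j^2\Big).
\]
Taking expected absolute values, we obtain
\begin{equation}
\label{der}
|\partial_\xi F(x)|\le C\eps^{-1}m(x)\Big(\sum_j\lambda_j^2\xi_j^2\Big)^{1/2},\qquad
|\partial_\xi^2F(x)|\le C\eps^{-2}m(x)\sum_j\lambda_j^2\xi_j^2.
\end{equation}
In particular, $g=\nabla F(0)$ satisfies $|g_j|\le C\lambda_j/\eps$.

\emph{Step 3: a pointwise bound.} Let $\Theta(x)=\sum_j\chi_{\lambda_j}(x_j)+\sum_k\omega_k(e^{x_k/2}-1)^2$. We claim that
\begin{equation}
\label{point}
F(x)-F(0)-\sum_jg_j(e^{x_j}-1)\le C\eps^{-2}\Theta(x).
\end{equation}
Note that $m(tx)\le2+2\Theta(x)$ for $0\le t\le1$.

Suppose first that $\Theta(x)<1/(4e)$. By \eqref{sc2}, every $x_j$ exceeds $-1/\lambda_j$. The left side of \eqref{point} equals $[F(x)-F(0)-g\cdot x]-\sum_jg_j\psi(x_j)$. Taylor's formula, \eqref{der} and \eqref{sc1} bound both terms as required.

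Suppose next that $\Theta(x)\ge1/(4e)$. Then $F(x)-F(0)\le m(x)\le C\Theta(x)$. By \eqref{der} and \eqref{sc1}, the terms of the sum with $|x_j|\le1$ together have absolute value at most $C\eps^{-1}\sqrt{\Theta(x)}\le C\eps^{-1}\Theta(x)$. By \eqref{sc2}, each other term has absolute value at most $C\eps^{-1}\chi_{\lambda_j}(x_j)$. This proves \eqref{point}.

\emph{Step 4.} Put $x_j=\log(f_j^a(Y)/u(Y))$ in \eqref{point} and take expectations. We have $Ee^{x_j}=1$, $E\chi_{\lambda_j}(x_j)=I_{\lambda_j}(u,f_j^a)$ and $E(e^{x_k/2}-1)^2=2h(u,f_k^a)$. This bounds $E\bar D(z';B)-\bar D(z;B)$ by the terms of \eqref{main} that contain $s$. Substituting $\bar W_a=\bar W+\bar D$ on both sides of the last inequality of \eqref{aux} finishes the proof.
\end{IEEEproof}

\textit{3) The cost of the reference procedure}

All processes below are frozen at termination. We use optional stopping only for nonnegative supermartingales, so termination need not be known in advance.

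\begin{lemma}
\label{median}
For every observation $t$, every $j$ and every $\lambda\in(0,\frac12]$,
\[
I_\lambda(u_t,f_j^{a_t})\le2\hat I_\lambda(a_t,j)+4\hat h(t),\qquad
\hat I_\lambda(a_t,j)\le2I_\lambda(u_t,f_j^{a_t})+4\hat h(t),\qquad
I_\lambda(u_t,f_j^{a_t})\le4h_j(t).
\]
\end{lemma}
\begin{IEEEproof}
For $q>0$, the function $G(x)=(1-\lambda)x^2+\lambda q-|x|^{2-2\lambda}q^\lambda$ is nonnegative on $\mathbb R$, and $G(x)-x^2$ is concave. So $G(x+\xi)\le G(x+\xi)+G(x-\xi)\le2G(x)+2\xi^2$. Take $q=f(y)$, $x=\sqrt{v(y)}$ and $x+\xi=\sqrt{u(y)}$, and sum over $y$:
\[
I_\lambda(u,f)\le2I_\lambda(v,f)+4h(u,v).
\]
The choice $v=f$ gives the third claim. The set $\{k:h_k(t)\le\hat h(t)\}$ has weight greater than $\frac12$. It therefore contains an index $k$ with $I_\lambda(f_k^{a_t},f_j^{a_t})\le\hat I_\lambda(a_t,j)$, and an index with the reverse inequality. Applying the display to the pair $u_t,f_k^{a_t}$, in one order for each index, gives the first two claims.
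\end{IEEEproof}

\begin{lemma}
\label{stages}
Let $K$ be the number of stages started, and let $L=\sum_th_\theta(t)$. Then $\sum_{r\ge1}P(K\ge r)^{1/4}$, $\|K\|_2$ and $\|L\|_2$ are at most $C\Lambda$.
\end{lemma}
\begin{IEEEproof}
Put $Z(t)=\sum_k\sqrt{p_k(t)}\ge1$, so that $\Lambda=1+2\log Z(0)$. By \eqref{root}, $\sqrt{p_k(t)}\exp\sum_{r\le t}h_k(r)$ is a supermartingale. Hence
\[
E\exp\sum_{r\le t}h_\theta(r)=E\sum_kp_k(t)\exp\sum_{r\le t}h_k(r)\le Z(0).
\]
So $Ee^L\le Z(0)$, which gives the bound on $L$.

Suppose that a stage starts at $t_0$ and expires at $t_1$. With sums over that stage, let $A=\sum_t\hat h(t)\ge12$ and $A_k=\sum_t\min\{h_k(t),\hat h(t)\}\le A$. By the definition of the median, $\sum_kw_kA_k\ge A/2$. So the set $S=\{k:A_k\ge A/4\}$ has weight at least $\frac13$, and $\sum_th_k(t)\ge3$ on $S$. Write $\rho_k=p_k(t_1)/p_k(t_0)$. Applying the Cauchy--Schwarz inequality outside $S$,
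\[
\frac{Z(t_1)}{Z(t_0)}=\sum_kw_k\sqrt{\rho_k}\le e^{-3}\sum_kw_k\sqrt{\rho_k}\,e^{\sum_th_k(t)}+\Big(\frac23\sum_kw_k\rho_k\Big)^{1/2}.
\]
Optional stopping and Jensen's inequality give
\[
E[Z(t_1);\text{the stage expires}\mid\cF_{t_0}]\le\big(e^{-3}+\sqrt{2/3}\big)Z(t_0)\le0.9\,Z(t_0).
\]
Thus $P(K\ge r)\le\min\{1,0.9^{r-1}Z(0)\}$, which gives the other two bounds.
\end{IEEEproof}

\begin{lemma}
\label{rounds}
Let $X$ be the sum of $2^i|J_i|$ over all rounds started, in all stages. Then $\|X\|_2\le CM\Lambda$. In particular, the procedure terminates almost surely.
\end{lemma}
\begin{IEEEproof}
At an auxiliary observation, for $0<\lambda\le1$,
\begin{equation}
\label{super}
E[\cE_j(t)^{-\lambda}\mid\cF_{t-1}]=\big(1-I_\lambda(u_t,f_j^{a_t})\big)\cE_j(t-1)^{-\lambda}.
\end{equation}
So $1/\cE_j$ is a martingale. Put $\Phi_j=1+\cE_j^{-1/2}$. Then $E[\Phi_j(T)^2;T<\infty]\le4$ for every stopping time $T$.

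Condition on the history at the start of a round $i$ with $j\in J_i$, and mark values at the end of the round by a prime. Let $\mathcal N$ be the event that round $i+1$ of the same stage starts and $j\in J_{i+1}$. On $\mathcal N$ we have $2\le b_j'<1/\lambda_j$. Therefore $\lambda_j<\frac12$ and $(\cE_j')^{-\lambda_j}\ge e^{-1}$. Round $i$ was completed, so \eqref{kw} gives $\sum_t\hat I_{\lambda_j}(a_t,j)\ge100$, summing over the round. By Lemma~\ref{median}, on $\mathcal N$,
\[
\sum_tI_{\lambda_j}(u_t,f_j^{a_t})\ge\frac{100-4\cdot13}2=24,\qquad\sum_th_j(t)\ge6.
\]
By \eqref{super}, $\cE_j^{-\lambda}\exp\sum_tI_\lambda(u_t,f_j^{a_t})$ is a supermartingale during the round. Taking $\lambda=\lambda_j$ and $\lambda=\frac12$ gives
\[
P(\mathcal N)\le e^{-23}\cE_j^{-\lambda_j}\le e^{-23}\Phi_j,\qquad E[(\cE_j')^{-1/2};\mathcal N]\le e^{-6}\Phi_j.
\]
Hence $E[\Phi_j';\mathcal N]\le\Phi_j/16$.

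Let $\mathcal N_{jri}$ be the event that round $i$ of stage $r$ starts and $j\in J_i$. Iterate the last bound, and apply the Cauchy--Schwarz inequality at the start of the stage. This gives the unconditional estimate $P(\mathcal N_{jri})\le2\cdot16^{-i}P(K\ge r)^{1/2}$. By Lemma~\ref{stages},
\[
\|X\|_2\le\sum_{j,r,i}2^iP(\mathcal N_{jri})^{1/2}\le CM\sum_rP(K\ge r)^{1/4}\le CM\Lambda.
\]
So there are almost surely finitely many rounds. Each is finite, and the number of main observations is bounded.
\end{IEEEproof}

Put $B_j(t)=\eps b_j(t)$ and $Q=\sup_t\exp B_\theta(t)$. The next lemma is the usual calibration of the maximum of a test martingale \cite{SSVV}.

\begin{lemma}
\label{inflate}
Let $\mathcal G$ be generated by $\theta$ and all the main observations. Then $E[Q\mid\mathcal G]\le1+5\eps$ and $EQ^2\le6$.
\end{lemma}
\begin{IEEEproof}
Since $\Gamma$ ignores auxiliary observations, we may draw $\theta$ first, then the entire record of $\Gamma$, and then the auxiliary observations in order. Given $\mathcal G$ and the past, an auxiliary observation has law $f_\theta^{a_t}$. Its factor in $\cE_\theta$ has mean $\sum_yu_t(y)=1$. So $\cE_\theta$ is conditionally a nonnegative martingale, and Ville's inequality gives $P(\sup_t\log\cE_\theta(t)\ge x\mid\mathcal G)\le e^{-x}$. Hence $E[Q^k\mid\mathcal G]\le e^{2k\eps}/(1-k\eps)$ for $k=1,2$. Both claims follow from $\eps\le\frac14$.
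\end{IEEEproof}

\textit{4) Completion of the proof}

Let $\Gamma$ and $R$ be as in Lemma~\ref{reduce}, and let $\eps\le\frac14$. If $N=0$ or $s\le\eps c$, then $\Gamma$ itself has risk at most $(1+\eps)R$. So assume $N>0$ and $c\le s/\eps$, and run the reference procedure.

Put $V_t=\bar W_a(p(t);B(t))$ if observation $t$ belongs to an auxiliary run of action $a$ that continues after $t$. Otherwise put $V_t=\bar W(p(t);B(t))$. Then $R^*(c,s)\le V_0$. Write $\Omega_t=\sum_kp_k(t)e^{B_k(t)}$. We apply the one-step inequalities with $z=p(t-1)$ and $u=u_t$, so that $z'=p(t)$. Replacing $B(t-1)$ by $B(t)$ afterwards can only increase $\bar W$ and $\bar W_a$.

For an auxiliary observation, \eqref{aux} gives
\[
V_{t-1}\le c\,\Omega_{t-1}+E\big[V_t+s\Omega_t\mathbf 1\{\text{the run ends at }t\}\,\big|\,\cF_{t-1}\big].
\]
There are at most $2X$ runs, containing at most $(n/M+2)X$ observations in total.

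At a main observation, $B_j(t-1)\ge\eps/\lambda_j$ for all $j$, so Lemma~\ref{smooth} applies. Group the indices $j$ by the round in which $\lambda_j$ was fixed. By \eqref{kw},
\[
\sum_j\hat I_{\lambda_j}(a_t,j)\le\sum_i\frac{100|J_i|}{n_i}\le\frac{200M}n.
\]
By Lemma~\ref{median}, the total of $\sum_jI_{\lambda_j}(u_t,f_j^{a_t})$ over all main observations is at most $400M\tau_c/n+52MK$.

At termination, $V_t\le\sum_kp_k(t)e^{B_k(t)}\ell(k,\delta)$. For nonnegative $\cF_t$-measurable variables $Y_k$ we have
\[
E\sum_kp_k(t)e^{B_k(t)}Y_k\le E[QY_\theta].
\]
Since $V_t\le\Omega_t\max\ell$ and $Q$ is integrable, $E[V_t;\text{no termination by }t]\to0$. Summing the one-step inequalities therefore yields
\begin{align*}
R^*(c,s)\le{}&E\big[Q(\ell(\theta,\delta)+c\tau_c)\big]+\Big(\frac{cn}M+2c+2s\Big)E[QX]\\
&+C\eps^{-2}s\,E\Big[Q\Big(L+\frac{M\tau_c}n+MK\Big)\Big].
\end{align*}
The variables $\ell(\theta,\delta)$ and $\tau_c$ are $\mathcal G$-measurable, so the first bound of Lemma~\ref{inflate} applies to their terms. For $X$, $L$ and $K$ use the Cauchy--Schwarz inequality and Lemmas~\ref{stages}--\ref{inflate}. As $cn\Lambda=\eps cN\le\eps R$ and $N/n=\Lambda/\eps$, we get
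\[
R^*(c,s)\le(1+C\eps)R+C\eps^{-3}M\Lambda s.
\]
Dividing $\eps$ by an absolute constant proves Theorem~\ref{th1}.\hfill$\blacksquare$

\begin{lemma}
\label{sep}
Let $\mathcal V\subset[0,\infty)^k$ be nonempty and convex, and let $v^*\in\mathbb R^k$. Suppose that $\inf_{v\in\mathcal V}\xi\cdot v\le\xi\cdot v^*$ for every strictly positive $\xi$. Then, for every $\eta>0$, some $v\in\mathcal V$ satisfies $v\le v^*+\eta$ in every coordinate.
\end{lemma}
\begin{IEEEproof}
Otherwise a separating hyperplane gives a nonzero $\xi\ge0$ with $\inf_{\mathcal V}\xi\cdot v\ge\xi\cdot v^*+\eta|\xi|$. Increasing every coordinate of $\xi$ slightly contradicts the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
We may assume $\eta\le1$. The vectors $((P_m(\delta=d))_{m,d},E\tau_c,E\tau_s)$ of policies with $E\tau_c<\infty$ form a convex set. Every strictly positive $\xi$ can be written as $((\pi_m\ell(m,d))_{m,d},c,s)$. So Theorem~\ref{th1} verifies the hypothesis of Lemma~\ref{sep} for $v^*=(((1+\eps)P_m(\delta=d))_{m,d},(1+\eps)E\tau_c,C\eps^{-3}M\Lambda)$.
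\end{IEEEproof}

\subsection{The Proof of Theorem 2}

Let $\Gamma$ be as in Lemma~\ref{reduce}. Put $\alpha_k=P_k(\delta\ne k)$, $N_k=E_k\tau_c$ and $r_k=\alpha_k+cN_k$. Then $R=\sum_k\pi_kr_k$, and $R>0$ because all observation probabilities are positive. We may assume that $\Gamma$ takes an observation, so $N_k\ge1$. Fix $\beta=1/200$.

\begin{lemma}[Proposing]
\label{propose}
Let $S$ be a nonempty set of indices with $\alpha_k\le\beta$ for $k\in S$, and let $N_S=\max_{k\in S}N_k$. There is a policy that always uses at most $N_S/\beta$ observations and $CM$ switchings, and errs with probability at most $10\beta$ under each $H_k$, $k\in S$.
\end{lemma}
\begin{IEEEproof}
Let $c'=\beta/N_S$ and $s'=1/(C_1M)$, with $C_1$ chosen below. Redefine $W$ and $W_a$ using the capped cost $\min\{1,\ell+c'\tau_c+s'\tau_s\}$, with the extra charge of $W_a$ inside the minimum. Monotonicity, homogeneity and \eqref{bellman} still hold, and hence so does Lemma~\ref{smooth}. In addition, $W(z+\tilde z)\le W(z)+|\tilde z|$ for $\tilde z\ge0$.

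Run $\Gamma$, without auxiliary observations, under a prior $q$ with support $S$. Put $z_j(t)=p_j(t)$ before the first time that $p_j(t)\le\beta q_j$, and $z_j(t)=0$ from then on. At every step apply Lemma~\ref{smooth} with $u=u_t$, $B_j=1$ and $\eps=\lambda_j=\frac12$. Then $\Omega\le e$.

The sampling costs, the final loss, and the zeroing of coordinates each contribute at most $e\beta$ in expectation. By \eqref{root},
\[
E\sum_t\mathbf 1\{z_j(t-1)>0\}h_j(t)\le(\beta q_j)^{-1/2}E\sum_t\sqrt{p_j(t-1)}\,h_j(t)\le\beta^{-1/2}\qquad(j\in S).
\]
Thus $W(q)\le3e\beta+Cs'M\beta^{-1/2}\le9\beta$ for a large absolute $C_1$.

Since $q$ was arbitrary, Lemma~\ref{sep} gives one policy whose expected capped cost is at most $10\beta$ under each $H_k$, $k\in S$. Stop it before it exceeds $1/c'$ observations or $1/s'$ switchings. Whenever the stopped policy errs, the capped cost of the unstopped policy equals $1$.
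\end{IEEEproof}

\begin{lemma}[Verifying]
\label{verify}
Let $\alpha_k\le\beta$ and $0<\eta\le\beta$. There is a test $T_k$ that always uses at most $CN_k$ observations and $CM$ switchings, such that
\[
P_k(T_k\text{ rejects})\le7\beta,\qquad P_j(T_k\text{ accepts})\le2P_j(\delta=k)+\eta\quad(j\ne k).
\]
\end{lemma}
\begin{IEEEproof}
Run $\Gamma$ for at most $N_k/\beta$ observations, and accept if it has declared $k$. Under $H_k$ this test rejects with probability at most $2\beta$. Apply Corollary~\ref{cor} to it, with $\eps=1$ and the prior that gives mass $M^{-2}$ to each $j\neq k$. This prior has $\Lambda\le3$ and gives $k$ mass at least $\frac34$. Under $H_k$, the new test rejects with probability at most $5\beta$, and has $E_k\tau_c\le CN_k$ and $E_k\tau_s\le CM$. Stop and reject before either count exceeds $1/\beta$ times its bound. By Markov's inequality this adds at most $2\beta$.
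\end{IEEEproof}

Put $\rho_i=2^iR$ and $i_k=\min\{i\ge0:r_k\le\rho_i\}$. Since $\rho_{i_k}\le R+2r_k$,
\begin{equation}
\label{avg}
\sum_k\pi_k\rho_{i_k}\le3R.
\end{equation}
Let $i^*$ be the first index $i\ge0$ with $\rho_i>\beta$. Make attempts $i=0,\dots,i^*-1$, each with fresh observations. Attempt $i$ runs the policy of Lemma~\ref{propose} for the nonempty set $S_i=\{k:i_k\le i\}$. If the output $k$ lies in $S_i$, put $m=i-i_k+1$ and run $2m-1$ independent copies of $T_k$. If at least $m$ of them accept, stop and declare $k$. If no attempt leads to a declaration, declare $1$.

An event of probability $v\le\frac18$ occurs in at least $m$ of $2m-1$ independent trials with probability at most
\begin{equation}
\label{maj}
\binom{2m-1}{m}v^m\le4^{m-1}v^m\le2^{1-m}v.
\end{equation}
So under $H_j$, each attempt $i\ge i_j$ declares $j$ with probability at least $1-17\beta\ge\frac78$. For $i\le i^*$, the probability that no declaration is made before attempt $i$ is therefore at most $8^{-(i-i_j)_+}$.

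\emph{Costs.} The observations of attempt $i$ cost at most $C\rho_i$, because $cN_{S_i}\le\rho_i$ and $(2m-1)cN_k\le(2m-1)2^{1-m}\rho_i$. The attempt makes at most $CM(i+1)\le CM\rho_i/R$ switchings, including those between subroutines. Summing over $i$, the expected cost under $H_j$ is at most $C\rho_{i_j}(1+Ms/R)$.

\emph{Errors.} We claim that the error probability under $H_j$ is at most $4\alpha_j+2M\eta+\rho_{i_j}/\beta$. This is trivial if $i_j\ge i^*$. Otherwise $\alpha_j\le\beta$, so $v_k=P_j(T_k\text{ accepts})\le3\beta$ for each $k\neq j$ that can be tested. For a given $k$, each value of $m$ occurs in at most one attempt. By \eqref{maj}, some attempt makes a false declaration with probability at most $2\sum_{k\ne j}v_k\le4\alpha_j+2M\eta$. The probability that no attempt declares is at most $8^{-(i^*-i_j)}\le\rho_{i_j}/\rho_{i^*}\le\rho_{i_j}/\beta$. This proves the claim.

Averaging over $j$ with \eqref{avg} and letting $\eta\to0$ gives $R^*(c,s)\le C(R+Ms)$.\hfill$\blacksquare$

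\subsection{The Proof of Theorem 3}

We use search with overlooking, whose version with switching delays goes back to Gilbert \cite{Gilbert}. Let $0<\nu<1$ be small. A normal process always outputs $0$. The anomalous one outputs $1$ with probability $1-e^{-\nu}$, and $0$ otherwise. Put $c=\nu^2/M$, $R_0=R^*(c,0)>0$ and $s=rR_0/M$. Probing cyclically until a $1$ appears gives
\[
R_0\le\frac{cM}{1-e^{-\nu}}\le\nu(1+\nu).
\]
It suffices to bound the risk of deterministic policies. For small $\nu$, a policy with error probability at least $\min\{1/M,e^{-2}/2\}$ already satisfies the claim, so we exclude such policies.

Follow the policy along the history in which every observation is $0$. Measure time by $x=\nu t/M$, and let $x_0\le\infty$ be the time at which the policy stops on this history. Let $x_j(x)$ be $\nu$ times the number of probes of process $j$, interpolated linearly, so that $\sum_jx_j=Mx$. At observation times, this history has probability
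\[
v(x)=\frac1M\sum_je^{-x_j}=e^{-x}\Big(1+\frac1M\sum_j\psi(x-x_j)\Big),\qquad\psi(y)=e^y-1-y.
\]
Since $v$ decreases, $cE\tau_c\ge\nu\int_0^{x_0}v(x)dx$. Jensen's inequality over the $M-1$ undeclared processes shows that the error probability is at least $e^{-2x_0}/2$. In particular $x_0>1$. Using $e^{-2x_0}/2-\nu e^{-x_0}\ge-\nu^2/2$, we find that the risk is at least
\begin{equation}
\label{low}
\nu-\frac{\nu^2}2+\frac{\nu}{eM}\sum_j\int_0^1\psi(x-x_j)dx+sE\tau_s.
\end{equation}

Suppose the history has $m$ switchings before time $1$, and put $w=1+2m/M$. Then $E\tau_s\ge m/e$. On $[0,1]$ the $M$ functions $x-x_j$ have at most $Mw$ linear pieces altogether, of total length $M$. Every slope is $1$ or $1-M$. On a piece of length $l$, we have $|x-x_j|\ge l/4$ on at least half of the piece, so its integral in \eqref{low} is at least $l^3/96$. By convexity, $\sum l^3\ge M/w^2$. Since $\nu\ge R_0/2$, the last two terms of \eqref{low} total at least
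\[
R_0\Big(\frac1{192ew^2}+\frac{r(w-1)}{2e}\Big)\ge\kappa_1\min\{1,r^{2/3}\}R_0
\]
for an absolute $\kappa_1>0$. For $w\le2$ the first term suffices. For $w>2$, use $w-1\ge w/2$ and minimize over $w$.

Finally, the history visits at least $M-1$ processes, since otherwise the error probability is at least $1/M$. The policy switches to the $(i+1)$-th of them whenever the anomaly is not among the first $i$. Counting as in \cite{Qin},
\[
E\tau_s\ge\sum_{i=1}^{M-2}\Big(1-\frac iM\Big)=\frac{(M-2)(M+1)}{2M}\ge\frac M5.
\]
So the last term of \eqref{low} is also at least $rR_0/5$. As $\nu-\nu^2/2\ge(1-2\nu)R_0$, the risk is at least
\[
\Big(1-2\nu+\max\big\{\kappa_1\min\{1,r^{2/3}\},\,r/5\big\}\Big)R_0.
\]
Choosing $\nu$ small in terms of $M$ and $r$ completes the proof.\hfill$\blacksquare$

\end{document}
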